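# Interface geometry and the robustness of fractional preconditioners for the Stokes–Darcy problem in primal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine on which interfaces the fractional preconditioner of Boon, Koch, Kuchta and Mardal for the primal Stokes–Darcy problem is parameter-robust. We consider their Trace formulation on Lipschitz interfaces that stay away from the Dirichlet boundaries. The continuous preconditioner is robust if and only if the unit normal is a pointwise multiplier of $H^{1/2}$. For slip coefficients in a compact subset of $(0,\infty)$, the condition number is comparable to the best constant in a Hardy inequality with an explicit geometric potential. For Taylor–Hood elements on quasi-uniform meshes, the same potential determines every eigenvalue up to a constant factor. With permeability $k$, the condition number is of order $\log^2k$ as $k\to0$ on a non-planar polyhedral interface (continuous problem), and of order $1+h^2/\sqrt k$ on a faceted curved one (discrete problem). Adding the potential to the fractional operator restores robustness for all slip coefficients bounded away from zero.

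## 1. Introduction

In this work, we ask how the shape of the interface affects parameter-robust solvers for a viscous flow coupled to flow in a porous medium. The main contribution is an explicit scalar potential on the interface. It measures the loss of robustness of the fractional preconditioner, and it also removes that loss.

Stokes–Darcy models arise in hydrology, filtration and physiology [11]. Interfaces in these applications are seldom planar, and the nondimensional permeability $k$ can be as small as $10^{-13}$ [6]. After meshing with simplices, even a smooth interface is a polyhedron.

Robust monolithic solvers for the primal problem were derived by operator preconditioning [17] in [14] and by Boon, Koch, Kuchta and Mardal [6]. In the latter work, the Darcy pressure block contains the inverse square root of the interface Laplacian. The construction was extended to Biot–Stokes coupling in [5], and scalable realizations of fractional blocks were developed in [10, 16]. For the mixed form of Darcy's law, fractional operators are avoided in [7] and [13], in the latter under a restriction $\alpha\lesssim\sqrt k$ on the slip coefficient $\alpha$.

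The analysis in [6, Sec. 3.3] is written for a planar interface. It uses test velocities of the form $\phi\,\mathbf n$, which do not feel the Beavers–Joseph–Saffman (BJS) friction. The preconditioner is then tested on a cylinder and on rectangular blocks, with $k\ge10^{-5}$ in the conforming experiments. To our knowledge, it has not been asked on which interfaces robustness actually holds.

We show that, for the continuous problem and any $\alpha\ge0$, it holds exactly when $\mathbf n$ is a multiplier of $H^{1/2}$ (Theorem 4.7). For $\alpha$ in a compact subset of $(0,\infty)$, Theorem 4.6 gives the condition number on every Lipschitz interface satisfying the assumptions of Section 3.1. With $L(t):=\log(2+1/t)$, it yields the following two-sided estimates.

| Interface | Setting | Condition number |
|---|---|---|
| non-planar polyhedron | continuous | $L(\sqrt k)^2$ |
| non-planar polyhedron | Taylor–Hood | $L(\max\{h,\sqrt k\})^2+h\,k^{-1/2}L(h)$ |
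| faceted curved $C^{1,1}$ surface | Taylor–Hood | $1+h^2k^{-1/2}$ |
| mesh-scale staircase, $d=2$ | Taylor–Hood | $k^{-1/2}$ |
| worst $C^{1,\sigma}$ curve, $0<\sigma<1/2$ | continuous | $k^{\sigma-1/2}$ |

Theorem 4.5 gives a corrected preconditioner that is robust in all these cases.

Several ingredients have precedents. The failure of slip conditions on polygonal approximations is the Babuška paradox, see [20] and, for penalty methods, [15]. There the normal velocity is constrained, whereas here it is the tangential one. Sobolev multipliers [18] and fractional boundary regularity appear in the regularity theory of the Stokes problem with slip [1, 9]. The squared logarithm has the same origin as in substructuring methods [8].

The paper is organized as follows. Section 2 states the problem and gives a motivating example. Section 3 reduces the spectral problem to the interface, and Section 4 contains the main results. Section 5 evaluates them for specific geometries.

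## 2. Problem formulation

Let $\Omega_S,\Omega_D\subset\mathbb R^d$, $d\in\{2,3\}$, be disjoint bounded Lipschitz domains. Their interface $\Gamma$ is a connected compact Lipschitz hypersurface, closed or with Lipschitz boundary. We write $\mathbf n$ for its unit normal pointing out of $\Omega_S$ and set $\boldsymbol\tau:=I-\mathbf n\otimes\mathbf n$. Lengths are scaled so that $\Gamma$ has diameter of order one. The viscosity is $\mu>0$, the permeability is $0<k\le1$, and the slip coefficient is $\alpha\ge0$.

The rest of $\partial\Omega_S$ consists of a no-slip part $\Gamma_S^u$ and a traction part, both of positive measure. The Darcy pressure vanishes on a possibly empty set $\Gamma_D^p$, and the remaining Darcy boundary is impermeable. Throughout, $\Gamma$ has positive distance from $\Gamma_S^u\cup\Gamma_D^p$. This covers the basic test problem of [6] as well as porous inclusions.

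### 2.1. The Trace formulation and its preconditioner

We treat two settings at once.

- **Continuous ($h=0$).** Here $\mathbf V=\mathbf H^1_{0,\Gamma_S^u}(\Omega_S)$, $Q=L^2(\Omega_S)\times H^1_{0,\Gamma_D^p}(\Omega_D)$ and $X=H^{1/2}(\Gamma)$.
- **Discrete ($h>0$).** The domains are polyhedral, may depend on $h$, and carry matching, shape-regular, quasi-uniform simplicial meshes. The spaces are those of the $\mathbf P_2$-$P_1$-$P_2$ element, and $X$ is the continuous $P_2$ space on $\Gamma$.

Inner products and norms without a subscript are those of $L^2(\Gamma)$. Scaling velocities by $(2\mu)^{-1/2}$ and pressures by $(2\mu)^{1/2}$ removes $\mu$ from both the system and the preconditioner of [6]. Two lengths remain,

$$\delta:=\sqrt{2k},\qquad \ell:=2\sqrt k/\alpha,$$

with $\ell^{-1}=0$ if $\alpha=0$. For $p=(p_S,p_D)$ and $q=(q_S,q_D)$ in $Q$, let

$$
\begin{aligned}
\langle A\mathbf u,\mathbf v\rangle&:=(\boldsymbol\epsilon(\mathbf u),\boldsymbol\epsilon(\mathbf v))_{\Omega_S}+\ell^{-1}(\boldsymbol\tau\mathbf u,\boldsymbol\tau\mathbf v),\\
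\langle B\mathbf u,q\rangle&:=-(\nabla\!\cdot\mathbf u,q_S)_{\Omega_S}+(\mathbf u\cdot\mathbf n,q_D),\\
\langle Cp,q\rangle&:=\delta^2(\nabla p_D,\nabla q_D)_{\Omega_D},\\
\langle Pp,q\rangle&:=(p_S,q_S)_{\Omega_S}+\langle Cp,q\rangle+(H^{-1}p_D,q_D).
\end{aligned}
$$

Here $H=(I-\Delta_\Gamma)^{1/2}$ is defined spectrally on $X$, without essential boundary conditions. The Trace formulation and its preconditioner are

$$\mathcal A:=\begin{bmatrix}A&B'\\B&-C\end{bmatrix},\qquad \mathcal B:=\begin{bmatrix}A&\\&P\end{bmatrix}^{-1}.\tag{2.1}$$

We write $\operatorname{cond}(\mathcal{BA}):=\|\mathcal{BA}\|\,\|(\mathcal{BA})^{-1}\|$, with norms induced by $\mathcal B^{-1}$. The Schur complement is $S:=C+BA^{-1}B'$.

### 2.2. Motivating example

**Example 2.1 (One corner).** Let $d=2$, fix $\alpha>0$ and a mesh, and let $\Gamma$ consist of two segments meeting at an angle at the node $z$. If $\mathbf v\in X^2$ and $\boldsymbol\tau\mathbf v=0$, then $\mathbf v(z)$ is parallel to two independent normals. Hence $\mathbf v\cdot\mathbf n$ belongs to $X$ and vanishes at $z$.

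Choose $p=(0,p_D)$ with $(p_D,\phi)=\phi(z)$ for all $\phi\in X$. The functional $\mathbf v\mapsto(p_D,\mathbf v\cdot\mathbf n)$ vanishes whenever $\boldsymbol\tau\mathbf v=0$. In finite dimensions it is therefore bounded by $c_h\|\boldsymbol\tau\mathbf v\|$, and

$$\langle Sp,p\rangle\le c_h^2\,\ell+\delta^2\|\nabla p_D\|_{\Omega_D}^2=O(\sqrt k).$$

On the other hand, $\langle Pp,p\rangle$ stays bounded below. By Lemma 3.1, the condition number grows at least like $k^{-1/2}$.

Thus tangential friction can block normal flow, and the operator $H$ does not detect this.

## 3. Abstract setting

### 3.1. Notation and preliminaries

For scalar or vector functions on $\Gamma$ and $r\ge0$, let

$$[f]_r^2:=\int_\Gamma\!\int_\Gamma\frac{|f(x)-f(y)|^2}{(|x-y|+r)^d}\,dy\,dx,\qquad |f|_{1/2}:=[f]_0,\qquad \|f\|_{1/2}^2:=\|f\|^2+|f|_{1/2}^2.$$

We set $\|p\|_{-1/2}:=\sup_{\phi\in X}(p,\phi)/\|\phi\|_{1/2}$. The following properties are assumed.

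- **(A1)** $\operatorname{diam}\Gamma\simeq1$, and $|\Gamma\cap B_r(x)|\simeq r^{d-1}$ for $x\in\Gamma$ and $r\le\operatorname{diam}\Gamma$. There is a Lipschitz field $\mathbf e$ with $|\mathbf e|\le1$ and $\mathbf e\cdot\mathbf n\ge c_0>0$ a.e. on $\Gamma$.
- **(A2)** Traces satisfy $\|\mathbf v\|_{1/2}\lesssim\|\boldsymbol\epsilon(\mathbf v)\|_{\Omega_S}$ and $|p_D|_{1/2}\lesssim\|\nabla p_D\|_{\Omega_D}$. Every element of $X^d$, respectively $X$, extends to a velocity, respectively a Darcy pressure, whose $H^1$ norm is bounded by its $H^{1/2}$ norm.
- **(A3)** The Stokes inf-sup condition holds for the velocities that vanish on $\Gamma$.
- **(A4)** $(H\phi,\phi)\simeq\|\phi\|_{1/2}^2$ on $X$.
- **(A5)** If $h>0$, then $\|\phi\|_{1/2}\lesssim h^{-1/2}\|\phi\|$ on $X$. There is a map $J_h:H^{1/2}(\Gamma)\to X$ with $\|J_hf\|_{1/2}+h^{-1/2}\|f-J_hf\|\lesssim\|f\|_{1/2}$. Moreover, $h\le h_0$ for a sufficiently small constant $h_0$.

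For a fixed geometry these are standard facts: see [12] for (A1) and (A2), [19] for (A5) and discrete extensions, [4] for (A3) under the usual mild mesh condition, and [2] for (A4). If the domains vary with $h$, we assume them uniformly.

The constants in $\lesssim$ and $\simeq$ depend only on those in (A1)–(A5), on the mesh regularity, and on the bounds $\alpha_0,\alpha_1$ when these appear. In Theorem 4.7 and Section 5 they may also depend on the fixed geometry under discussion. They never depend on $\mu$, $k$ or $h$ unless stated.

By dyadic summation, (A1) gives

$$\int_\Gamma\frac{dy}{(|x-y|+r)^d}\lesssim\frac1r,\qquad\int_{\Gamma\cap B_r(x)}|x-y|^{2-d}\,dy\lesssim r.\tag{3.1}$$

In particular, $[f]_r^2\lesssim r^{-1}\|f\|^2$. Applying the inverse inequality to $\phi-J_hf$ gives

$$\|\phi\|_{1/2}\lesssim\|f\|_{1/2}+h^{-1/2}\|\phi-f\|,\qquad\phi\in X,\ f\in H^{1/2}(\Gamma).\tag{3.2}$$

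Finally, every $f\in L^2(\Gamma)$ has, for $0<r\lesssim1$, a smoothing $f_r$ with

$$\|f_r\|_{1/2}^2+r^{-1}\|f-f_r\|^2\lesssim\|f\|^2+[f]_r^2.\tag{3.3}$$

This is a form of the classical description of the $K$-functional [3]. A proof is in Appendix A.

### 3.2. The spectrum of perturbed saddle point problems

The next lemma is of a standard type, cf. [21].

**Lemma 3.1.** *Let $A$ and $P$ in (2.1) be any Riesz maps, and let $0\le C\le P$. Let $s_->0$ and $s_+$ be the infimum and supremum of $\langle Sp,p\rangle/\langle Pp,p\rangle$. Then, with absolute constants,*

$$\|\mathcal{BA}\|\simeq1+s_+^{1/2},\qquad s_-^{-1}\le\|(\mathcal{BA})^{-1}\|\lesssim1+s_-^{-1}.$$

*In finite dimensions, the positive eigenvalues of $\mathcal{BA}$ are at least $1$. If $t_1\le t_2\le\cdots$ are the moduli of the negative ones and $s_1\le s_2\le\cdots$ are the eigenvalues of $P^{-1}S$, then $t_j\le s_j\le t_j(1+t_j)$.*

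*Proof.* We may take $A=I$ and $P=I$. Then $\max\{1,\|B\|\}\le\|\mathcal A\|\le1+\|B\|$ and $\|B\|^2\le s_+\le\|B\|^2+1$. The bounds on the inverse follow from $\|S^{-1/2}B\|\le1$ and

$$\mathcal A^{-1}=\begin{bmatrix}I-B'S^{-1}B&B'S^{-1}\\S^{-1}B&-S^{-1}\end{bmatrix}.$$

For $t>-1$, the operator $\mathcal A+t$ is congruent to $\operatorname{diag}((1+t)I,\;t-S_t)$, where $S_t:=C+(1+t)^{-1}BB'$. This is invertible for $-1<t\le0$. For $t>0$, the number of $t_j<t$ equals the number of eigenvalues of $S_t$ below $t$. We conclude using $(1+t)^{-1}S\le S_t\le S$. ∎

### 3.3. Reduction to the interface

For $\mathbf v\in X^d$ and $p\in X$, define

$$\|\mathbf v\|_\ell^2:=\|\mathbf v\|_{1/2}^2+\ell^{-1}\|\boldsymbol\tau\mathbf v\|^2,\qquad N(p):=\sup_{\mathbf v\in X^d}\frac{(p,\mathbf v\cdot\mathbf n)}{\|\mathbf v\|_\ell}.$$

**Lemma 3.2.** *Uniformly in $\alpha\ge0$,*

$$\langle Sp,p\rangle\simeq\|p_S\|_{\Omega_S}^2+N(p_D)^2+\delta^2\|\nabla p_D\|_{\Omega_D}^2.$$

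*Proof.* Let $b:=\sup_{\mathbf v}\langle B\mathbf v,p\rangle/\langle A\mathbf v,\mathbf v\rangle^{1/2}$, so that $\langle Sp,p\rangle=b^2+\langle Cp,p\rangle$. The trace inequality gives $b\lesssim\|p_S\|_{\Omega_S}+N(p_D)$. Testing with velocities that vanish on $\Gamma$ gives $\|p_S\|_{\Omega_S}\lesssim b$. Testing with the extensions from (A2) gives $N(p_D)\lesssim b+\|p_S\|_{\Omega_S}$. ∎

Taking $p_D=0$ shows that $s_-\lesssim1$ always.

## 4. The geometric potential

Until Section 4.3, we assume $\alpha\ge\alpha_0>0$, so that $\ell\lesssim\delta\lesssim1$. Let $\rho:=\max\{\ell,h\}$ and

$$w_\rho(x):=\int_\Gamma\frac{|\mathbf n(x)-\mathbf n(y)|^2}{(|x-y|+\rho)^d}\,dy.$$

For a Lagrange node $z$ of $X$, let $\theta_z$ be the maximum of $|\mathbf n_F-\mathbf n_{F'}|$ over the facets $F,F'\subset\Gamma$ containing $z$. We call $z$ a *kink node* if $\theta_z>0$. The potential $W$ is defined by

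$$(W\phi,\phi):=\int_\Gamma w_\rho\,\phi^2+\frac{h^{d-1}}{\ell}\sum_z\theta_z^2\,\phi(z)^2,\tag{4.1}$$

where the sum is absent if $h=0$. We use the norms

$$\|\phi\|_W^2:=\|\phi\|_{1/2}^2+(W\phi,\phi),\qquad\|p\|_{W'}:=\sup_{\phi\in X}\frac{(p,\phi)}{\|\phi\|_W}.$$

For quadratic polynomials $\psi$ on a facet, $\|\psi\|_F^2\simeq h^{d-1}\sum_{z\in F}|\psi(z)|^2$. We use this repeatedly. Together with (3.1), it gives

$$\|\phi\|_W^2\lesssim|\phi|_{1/2}^2+\ell^{-1}\|\phi\|^2.\tag{4.2}$$

### 4.1. Nearly normal velocities

We first show that $\|\phi\|_W$ is the cost of approximating $\phi\,\mathbf n$ by a velocity.

**Lemma 4.1.** *For $\phi\in X$,*

$$\|\phi\|_W^2\simeq\|\phi\|_{1/2}^2+\inf_{\mathbf v\in X^d}\left(\|\mathbf v\|_{1/2}^2+\ell^{-1}\|\mathbf v-\phi\,\mathbf n\|^2\right).$$

*Proof.* Writing $(\phi\mathbf n)(x)-(\phi\mathbf n)(y)=\phi(x)(\mathbf n(x)-\mathbf n(y))+(\phi(x)-\phi(y))\mathbf n(y)$, we obtain

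$$\Big|\,[\phi\,\mathbf n]_\rho-\Big(\int_\Gamma w_\rho\phi^2\Big)^{1/2}\Big|\le|\phi|_{1/2}.\tag{4.3}$$

Let $\mathbf v\in X^d$. Since $\rho\ge\ell$, (3.1) gives $[\phi\,\mathbf n]_\rho\lesssim|\mathbf v|_{1/2}+\ell^{-1/2}\|\mathbf v-\phi\,\mathbf n\|$. If $h>0$ and $z\in F\cap F'$, then

$$|\phi(z)|\,|\mathbf n_F-\mathbf n_{F'}|\le|\mathbf v(z)-\phi(z)\mathbf n_F|+|\mathbf v(z)-\phi(z)\mathbf n_{F'}|.$$

Summing squares yields $h^{d-1}\sum_z\theta_z^2\phi(z)^2\lesssim\|\mathbf v-\phi\,\mathbf n\|^2$. This bounds $\|\phi\|_W^2$ by the right-hand side.

For the converse, let $\mathbf f:=(\phi\,\mathbf n)_\rho$. By (3.3) and (4.3),

$$\|\mathbf f\|_{1/2}^2+\rho^{-1}\|\mathbf f-\phi\,\mathbf n\|^2\lesssim\|\phi\|_W^2.$$

If $h=0$, take $\mathbf v=\mathbf f$. If $0<h\le\ell$, take $\mathbf v=J_h\mathbf f$ and use (A5). If $h>\ell$, choose a facet $F(z)\ni z$ for each node and set $\mathbf v(z):=\phi(z)\mathbf n_{F(z)}$. Then

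$$\ell^{-1}\|\mathbf v-\phi\,\mathbf n\|^2\lesssim\ell^{-1}h^{d-1}\sum_z\theta_z^2\phi(z)^2\le\|\phi\|_W^2.$$

By (3.2), $\|\mathbf v\|_{1/2}\lesssim\|\mathbf f\|_{1/2}+h^{-1/2}\|\mathbf f-\phi\,\mathbf n\|+h^{-1/2}\|\mathbf v-\phi\,\mathbf n\|\lesssim\|\phi\|_W$. ∎

The main obstacle is that $\mathbf v\cdot\mathbf n$ need not belong to $X$. We replace it by a nonlinear function of $\mathbf v$ that does not involve $\mathbf n$.

**Lemma 4.2.** *For each $\mathbf v\in X^d$ there is $\phi\in X$ with $\|\phi\|_{1/2}\lesssim\|\mathbf v\|_{1/2}$ and $\|\mathbf v-\phi\,\mathbf n\|\lesssim\|\boldsymbol\tau\mathbf v\|$.*

*Proof.* For $x\in\Gamma$ and $\mathbf a\in\mathbb R^d$, let

$$\Phi(x,\mathbf a):=\max\big\{-|\mathbf a|,\ \min\{|\mathbf a|,\ c_0^{-1}\mathbf e(x)\cdot\mathbf a\}\big\}.$$

Then $|\Phi(x,\mathbf a)|\le|\mathbf a|$ and

$$|\Phi(x,\mathbf a)-\Phi(y,\mathbf b)|\lesssim|\mathbf a-\mathbf b|+|x-y|\,|\mathbf a|.\tag{4.4}$$

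Since $\mathbf e\cdot\mathbf n\ge c_0$, we have $\Phi(x,t\,\mathbf n(x))=t$ for all real $t$. Comparing $\mathbf a$ with $(\mathbf a\cdot\mathbf n)\mathbf n$ therefore gives

$$|\mathbf a-\Phi(x,\mathbf a)\,\mathbf n(x)|\lesssim|\boldsymbol\tau(x)\mathbf a|.\tag{4.5}$$

Let $f(x):=\Phi(x,\mathbf v(x))$. By (4.4) and (3.1), $\|f\|_{1/2}\lesssim\|\mathbf v\|_{1/2}$. If $h=0$, we take $\phi=f$.

If $h>0$, let $\phi$ be the nodal interpolant of $f$. By continuity of $\mathbf e$, (4.5) holds at each node of a facet $F$ with the normal $\mathbf n_F$. Both $\mathbf v-\phi\,\mathbf n_F$ and $\boldsymbol\tau_F\mathbf v$ are quadratic on $F$, so $\|\mathbf v-\phi\,\mathbf n\|_F\lesssim\|\boldsymbol\tau\mathbf v\|_F$. Moreover, (4.4) and scaling for the polynomial $\mathbf v$ give

$$\|\phi-f\|_F^2\lesssim h^{d-1}(\operatorname{osc}_Ff)^2\lesssim h\,|\mathbf v|_{H^{1/2}(F)}^2+h^2\|\mathbf v\|_F^2.$$

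Summing over $F$ and applying (3.2) proves $\|\phi\|_{1/2}\lesssim\|\mathbf v\|_{1/2}$. ∎

Both lemmas leave an $L^2$ remainder. It is absorbed by the Darcy term, because the slip length $\ell$ is at most a multiple of $\delta$.

**Lemma 4.3.** *For $p\in X$, we have $\ell\|p\|^2\lesssim\min\{N(p),\|p\|_{W'}\}^2+\ell^2|p|_{1/2}^2$.*

*Proof.* Let $\mathbf v=p\,\mathbf e$ if $h=0$, and let $\mathbf v$ be the nodal interpolant of $p\,\mathbf e$ otherwise. Freezing $\mathbf e$ on each facet shows $\|\mathbf v-p\,\mathbf e\|\lesssim h\|p\|$. Hence $(p,\mathbf v\cdot\mathbf n)\ge\frac12c_0\|p\|^2$ for $h\le h_0$. Using (3.2) when $h>0$, we also have $\|\mathbf v\|_\ell\lesssim|p|_{1/2}+\ell^{-1/2}\|p\|$. Thus

$$\|p\|^2\lesssim N(p)\,\big(|p|_{1/2}+\ell^{-1/2}\|p\|\big).$$

The same holds with $\|p\|_{W'}$ in place of $N(p)$, by $\|p\|^2\le\|p\|_{W'}\|p\|_W$ and (4.2). Multiply by $\ell$ and apply Young's inequality. ∎

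**Lemma 4.4.** *For $p\in X$, we have $N(p)^2+\ell^2|p|_{1/2}^2\simeq\|p\|_{W'}^2+\ell^2|p|_{1/2}^2$.*

*Proof.* For all $\mathbf v\in X^d$ and $\phi\in X$,

$$|(p,\mathbf v\cdot\mathbf n)-(p,\phi)|\le\ell^{1/2}\|p\|\cdot\ell^{-1/2}\|\mathbf v-\phi\,\mathbf n\|.\tag{4.6}$$

Given $\mathbf v$, take $\phi$ from Lemma 4.2. By Lemma 4.1, $\|\phi\|_W+\ell^{-1/2}\|\mathbf v-\phi\,\mathbf n\|\lesssim\|\mathbf v\|_\ell$. So (4.6) gives $N(p)\lesssim\|p\|_{W'}+\ell^{1/2}\|p\|$.

Given $\phi$, take a minimizing $\mathbf v$ in Lemma 4.1. Since $\boldsymbol\tau\mathbf v=\boldsymbol\tau(\mathbf v-\phi\,\mathbf n)$, we have $\|\mathbf v\|_\ell+\ell^{-1/2}\|\mathbf v-\phi\,\mathbf n\|\lesssim\|\phi\|_W$. So (4.6) gives $\|p\|_{W'}\lesssim N(p)+\ell^{1/2}\|p\|$.

Lemma 4.3 bounds the last term in both estimates. ∎

### 4.2. The corrected and the original preconditioner

Let $\mathcal B^W$ be obtained from $\mathcal B$ by replacing $H^{-1}$ with $(H+W)^{-1}$. In the unscaled variables, its Darcy pressure block is the inverse of

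$$-\mu^{-1}k\,\Delta+(2\mu)^{-1}\big((I-\Delta_\Gamma)^{1/2}+W\big)^{-1}.$$

**Theorem 4.5.** *Assume (A1)–(A5) and $\alpha\ge\alpha_0>0$. Then*

$$\langle Sp,p\rangle\simeq\|p_S\|_{\Omega_S}^2+\|p_D\|_{W'}^2+\delta^2\|\nabla p_D\|_{\Omega_D}^2,\tag{4.7}$$

*and $\operatorname{cond}(\mathcal B^W\mathcal A)\lesssim1$ uniformly in $\mu$, $k\le1$, $\alpha\ge\alpha_0$ and $h$.*

*Proof.* By (A2), $\ell^2|p_D|_{1/2}^2\lesssim\delta^2\|\nabla p_D\|_{\Omega_D}^2$. Hence (4.7) follows from Lemmas 3.2 and 4.4. By (A4), $((H+W)^{-1}p_D,p_D)\simeq\|p_D\|_{W'}^2$. Lemma 3.1, applied to the modified $P$, gives the second claim. ∎

**Remark (Assembly).** Since $\rho\ge h$, the kernel in $w_\rho$ varies by a bounded factor on each pair of facets. With centroids $x_F$, set

$$w_F:=\sum_{F'}|F'|\,\frac{|\mathbf n_F-\mathbf n_{F'}|^2}{(|x_F-x_{F'}|+\rho)^d}.$$

Then $W$ is spectrally equivalent to the diagonal matrix with entries $h^{d-1}(\sum_{F\ni z}w_F+\theta_z^2/\ell)$, and this matrix can be used in its place. Its assembly takes $O((\dim X)^2)$ operations, fewer in order than the dense eigenvalue decomposition used for $H$ in [6].

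We now return to $\mathcal B$. Define the Hardy constant

$$\nu_1:=\sup_{\phi\in X}\frac{\|\phi\|_W^2}{\|\phi\|_{1/2}^2}=1+\sup_{\phi\in X}\frac{(W\phi,\phi)}{\|\phi\|_{1/2}^2}.$$

If $h>0$, let $\nu_1\ge\nu_2\ge\cdots$ be all the eigenvalues of this quotient, and put $\nu_j:=1$ for $j>\dim X$.

**Theorem 4.6.** *Assume (A1)–(A5) and $0<\alpha_0\le\alpha\le\alpha_1$. Then*

$$\operatorname{cond}(\mathcal{BA})\simeq\nu_1\lesssim k^{-1/2}.$$

*If $h>0$, the positive eigenvalues of $\mathcal{BA}$ are $\simeq1$, and the moduli of the negative ones satisfy $t_j\simeq1/\nu_j$ for all $j$.*

*Proof.* The bound $\nu_1\lesssim\ell^{-1}$ follows from (4.2). Since $\|p\|_{W'}\le\|p\|_{-1/2}$, (4.7) gives $s_+\lesssim1$. By Lemma 3.1, it suffices to prove $s_j\simeq1/\nu_j$. If $h=0$, only $j=1$ is needed, with $s_1:=s_-$.

*Lower bound on $s_j$.* By duality, $\|p\|_{-1/2}^2\le\nu_1\|p\|_{W'}^2$, which gives $s_1\gtrsim1/\nu_1$. If $h>0$, let $\phi_i$ be the $H^{1/2}$-orthonormal eigenfunctions. Then

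$$\|p\|_{-1/2}^2=\sum_i(p,\phi_i)^2,\qquad\|p\|_{W'}^2=\sum_i\nu_i^{-1}(p,\phi_i)^2.$$

Consider the subspace of $Q$ on which $(p_D,\phi_i)=0$ for all $i<j$. It has codimension at most $j-1$, and on it (4.7) gives $\langle Pp,p\rangle\lesssim\nu_j\langle Sp,p\rangle$. The min-max principle yields $s_j\gtrsim1/\nu_j$.

*Upper bound on $s_j$.* For $\phi\in X$, let $G_\phi\in Q'$ be the functional $q\mapsto(\phi,q_D)$. The map $\phi\mapsto G_\phi$ is injective, and $\langle G_\phi,P^{-1}G_\phi\rangle\lesssim\|\phi\|_{1/2}^2$. With $R^2:=\langle G_\phi,S^{-1}G_\phi\rangle$, we claim that

$$\|\phi\|_W^2\lesssim R^2+\|\phi\|_{1/2}^2.\tag{4.8}$$

Let $p\in X$ solve

$$(p,q)_{W'}+\delta^2(p,q)_{1/2}=(\phi,q)\qquad\forall q\in X.$$

Extending $p$ by (A2) and using (4.7), we find $(\phi,p)\lesssim R\,(\|p\|_{W'}^2+\delta^2\|p\|_{1/2}^2)^{1/2}$. Choosing $q=p$ thus gives $\|p\|_{W'}+\delta\|p\|_{1/2}\lesssim R$.

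Let $\psi\in X$ represent the functional $(p,\cdot)$ in the $W$-inner product. Then $(p,q)_{W'}=(\psi,q)$ and $\|\psi\|_W=\|p\|_{W'}\lesssim R$. The difference $g:=\phi-\psi$ satisfies

$$\|g\|_{1/2}\lesssim\|\phi\|_{1/2}+R,\qquad\|g\|^2=\delta^2(p,g)_{1/2}\lesssim\delta R\,\|g\|_{1/2}.$$

Since $\delta/\ell\lesssim\alpha_1$, (4.2) gives $\|g\|_W^2\lesssim R^2+\|\phi\|_{1/2}^2$. This proves (4.8).

Now apply (4.8) on the span of $\phi_1,\dots,\phi_j$, or to a nearly maximizing $\phi$ if $h=0$. It gives $R^2\ge(c\nu_j-1)\|\phi\|_{1/2}^2$ for some $c>0$. The min-max principle for the pair $(S^{-1},P^{-1})$ shows that $1/s_j\gtrsim c\nu_j-1$. As also $1/s_j\ge1/s_+\gtrsim1$, we obtain $1/s_j\gtrsim\nu_j$. For $j>\dim X$, the last bound alone suffices. ∎

### 4.3. Characterization of robustness

We call $\mathbf n$ a *multiplier* of $H^{1/2}(\Gamma)$ if $\|\phi\,\mathbf n\|_{1/2}\le c\|\phi\|_{1/2}$ for some $c$ and all $\phi\in H^{1/2}(\Gamma)$.

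**Theorem 4.7.** *For the continuous problem on a fixed geometry as in Section 2, the following are equivalent.*

1. *For some fixed $\alpha\ge0$, $\operatorname{cond}(\mathcal{BA})$ is bounded as $k\to0$.*
2. *The normal $\mathbf n$ is a multiplier of $H^{1/2}(\Gamma)$.*
3. *$\operatorname{cond}(\mathcal{BA})$ is bounded uniformly in $\mu>0$, $0<k\le1$ and $\alpha\ge0$.*

*Proof.* Clearly (3) implies (1). That (2) implies (3) is the argument of [6]. Indeed, $\|\mathbf v\cdot\mathbf n\|_{1/2}\lesssim\|\mathbf v\|_{1/2}$ gives $N(p)\lesssim\|p\|_{-1/2}$, and testing with $\mathbf v=\phi\,\mathbf n$ gives the reverse bound. Lemmas 3.1 and 3.2 then apply.

Assume (1) with $\alpha>0$. By Theorem 4.6 and (4.3), $[\phi\,\mathbf n]_\ell\lesssim\|\phi\|_{1/2}$ uniformly as $\ell\to0$. Monotone convergence gives (2).

Assume (1) with $\alpha=0$. Since $s_-\lesssim1$, Lemma 3.1 shows that $s_+$ stays bounded. By Lemma 3.2 and (A2),

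$$N(p)^2\lesssim\|p\|_{-1/2}^2+\delta^2\|p\|_{1/2}^2\qquad\forall p\in X.$$

Now $N$ does not depend on $k$, so we may let $\delta\to0$. This gives $|(p,\mathbf v\cdot\mathbf n)|\lesssim\|p\|_{-1/2}\|\mathbf v\|_{1/2}$. As $X$ is dense in its dual, $\mathbf v\cdot\mathbf n\in H^{1/2}(\Gamma)$ with norm $\lesssim\|\mathbf v\|_{1/2}$. Taking for $\mathbf v$ the product of $\phi$ with each coordinate vector gives (2). ∎

## 5. Interface geometries

Throughout this section, (A1)–(A5) hold and $0<\alpha_0\le\alpha\le\alpha_1$, so that $\ell\simeq\sqrt k$. By Theorem 4.6, it remains to estimate the $\nu_j$.

### 5.1. Fixed meshes

**Corollary 5.1.** *Fix a mesh with $m$ kink nodes. As $k\to0$, exactly $m$ eigenvalues of $\mathcal{BA}$ tend to zero, each with modulus of exact order $\sqrt k$. The constants here may depend on the mesh.*

*Proof.* Once $\ell<h$, the first term of (4.1) is independent of $k$. The second is $\ell^{-1}$ times a fixed semidefinite form of rank $m$. ∎

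For $d=3$, all $P_2$ nodes lie on edges. On a closed triangulated surface in which no two adjacent facets are coplanar, we thus have $m=\dim X$.

### 5.2. Polyhedral interfaces

**Corollary 5.2.** *Let $\Gamma$ be a fixed polyhedral interface that is not planar. Then*

$$\operatorname{cond}(\mathcal{BA})\simeq L(\rho)^2+\frac h\ell\,L(h),$$

*where the second term is absent if $h=0$.*

*Proof. Upper bound.* Let $E$ be the union of the closed edges (vertices if $d=2$) shared by faces with different normals, and let $D(x):=\operatorname{dist}(x,E)$. Two points $x,y\in\Gamma$ are joined by a path in $\Gamma$ of length $\lesssim|x-y|$. If $\mathbf n(x)\ne\mathbf n(y)$, this path meets $E$. Hence $|x-y|\gtrsim D(x)$ for such pairs, and $w_\rho\lesssim(D+\rho)^{-1}$.

We use the strip inequality

$$\int_{\{D\le t\}}\phi^2\lesssim t\,L(t)\,\|\phi\|_{1/2}^2,\qquad0<t\lesssim1.\tag{5.1}$$

To prove it, extend $\phi$ from a face to its plane and consider a strip $|s|\le t$ there. Split $\phi$ at the frequency $|\xi|=1/t$ in the variable $s$. The high-frequency part has squared $L^2$ norm $\lesssim t\|\phi\|_{1/2}^2$. By Cauchy–Schwarz, the low-frequency part has, on each slice $s=\text{const}$, squared $L^2$ norm at most a multiple of

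$$\|\phi\|_{1/2}^2\int_{|\xi|<1/t}\frac{d\xi}{1+|\xi|}\lesssim L(t)\,\|\phi\|_{1/2}^2.$$

Finitely many such strips cover $\{D\le t\}$, which proves (5.1).

Summing (5.1) over the $O(L(\rho))$ scales $t=2^i\rho$ gives $\int w_\rho\phi^2\lesssim L(\rho)^2\|\phi\|_{1/2}^2$. All kink nodes lie in $E$, so (5.1) with $t\simeq h$ bounds the nodal term by a multiple of $\ell^{-1}hL(h)\|\phi\|_{1/2}^2$.

*Lower bound.* Near a relative interior point of an edge in $E$, use the signed arclength $s$ across the edge and, if $d=3$, the coordinate $y$ along it. Fix a small $a>0$ and a Lipschitz cutoff $\chi(y)$ equal to $1$ near $y=0$, with $\chi=1$ if $d=2$. For $0<t\le a/4$ with $t\ge h$, let

$$\phi_t:=\chi(y)\,\log_+\frac{a}{\max\{|s|,t\}}.$$

Replacing $|s|$ by the radius in a half-plane gives an extension with squared $H^1$ norm $\lesssim L(t)$. Thus $\|\phi_t\|_{1/2}^2\lesssim L(t)$.

If $h>0$, let $\phi_t^h$ be the nodal interpolant. From $|\nabla\phi_t|\lesssim(|s|+t)^{-1}$ we get $\|\phi_t^h-\phi_t\|^2\lesssim h^2/t\le h$. By (3.2), $\|\phi_t^h\|_{1/2}^2\lesssim L(t)$.

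Integrating over the opposite face shows that $w_\rho\gtrsim(|s|+\rho)^{-1}$ on the support of $\phi_\rho$. For small $\rho$, therefore,

$$\int_\Gamma w_\rho\phi_\rho^2\gtrsim\int_\rho^a\log^2(a/s)\,\frac{ds}s\simeq L(\rho)^3.$$

The interpolation error has $w_\rho$-weighted squared norm $\lesssim h/\rho\le1$. Hence $\nu_1\gtrsim L(\rho)^2$ for small $\rho$, and this bound is trivial otherwise.

Finally, $\phi_h^h=\log(a/h)$ at $\gtrsim h^{2-d}$ nodes with $\theta_z\simeq1$. Its nodal term is $\gtrsim\ell^{-1}hL(h)^2$, which gives $\nu_1\gtrsim\ell^{-1}hL(h)$. ∎

### 5.3. Faceted curved interfaces

Let $\Sigma$ be a compact connected $C^{1,1}$ hypersurface that is not planar. We call $\Gamma$ a *faceted approximation* of $\Sigma$ if $\Gamma=\Psi_h(\Sigma)$ with $\Psi_h$ uniformly bi-Lipschitz and $|\mathbf n\circ\Psi_h-\mathbf n_\Sigma|\lesssim h$. This is the usual situation when the mesh vertices are placed on $\Sigma$.

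**Corollary 5.3.** *On a faceted approximation of $\Sigma$,*

$$\operatorname{cond}(\mathcal{BA})\simeq1+h^2/\sqrt k.$$

*If moreover $\Gamma$ is a closed polygon with $m$ mesh vertices, all with $\theta_z\simeq h$, then $t_j^{-1}\simeq1+h^2/(j\sqrt k)$ for $j\le m$ and $t_j\simeq1$ for $j>m$.*

*Proof.* We have $|\mathbf n(x)-\mathbf n(y)|\lesssim|x-y|+h$. Hence $w_\rho\lesssim1$ by (3.1), and $\theta_z\lesssim h$. It follows that

$$(W\phi,\phi)\lesssim(1+h^2/\ell)\,\|\phi\|^2.\tag{5.2}$$

For the lower bound, let $\tilde{\mathbf n}$ be the continuous piecewise linear field whose value at each vertex is the normal of an adjacent facet. Its values at two vertices $z,z'$ of a facet differ by at most $\theta_z+\theta_{z'}$. Since $\tilde{\mathbf n}\circ\Psi_h$ converges uniformly to the nonconstant field $\mathbf n_\Sigma$, Poincaré's inequality gives, for $h\le h_0$,

$$1\lesssim\|\nabla_\Gamma\tilde{\mathbf n}\|^2\lesssim h^{d-3}\sum_z\theta_z^2.$$

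Testing with $\phi=1$ yields $\nu_1\gtrsim h^2/\ell$.

Now let $\Gamma$ be a polygon as stated and $2\le j\le m$. Divide $\Gamma$ into $j-1$ arcs of equal length. If $\phi$ has zero mean on each arc, then $\|\phi\|^2\lesssim j^{-1}|\phi|_{1/2}^2$. So (5.2) gives $\nu_j\lesssim1+h^2/(j\ell)$.

Conversely, group the facets into $j$ arcs of comparable length, and take the continuous functions that are linear in arclength on each arc. They form a $j$-dimensional subspace of $X$ on which

$$\|\phi\|_{1/2}^2\lesssim j\|\phi\|^2,\qquad(W\phi,\phi)\gtrsim h^2\ell^{-1}\|\phi\|^2.$$

This gives the matching lower bound. For $j>m$, restrict to the functions vanishing at all vertices, for which $(W\phi,\phi)\lesssim\|\phi\|^2$. ∎

The continuous preconditioner is robust on $\Sigma$, but its discretization is robust only if $h\lesssim k^{1/4}$.

### 5.4. Rough interfaces

**Example 5.4 (Staircase).** Let $d=2$, and let consecutive facets of $\Gamma$ have slopes $+1$ and $-1$. Testing with $\phi=1$ gives $\nu_1\gtrsim1/\ell$. Hence $\operatorname{cond}(\mathcal{BA})\simeq k^{-1/2}$ for every $h\le h_0$.

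Suppose also that $\Gamma_D^p$ is such that $\|p_D\|\lesssim\|\nabla p_D\|_{\Omega_D}$. Let $\mathcal B^0$ be the naive preconditioner of [6], in which $H^{-1}$ is omitted. Since $w_\rho\gtrsim1/\rho$ everywhere, we have $\|p_D\|_{W'}^2\lesssim\rho\|\nabla p_D\|_{\Omega_D}^2$. By (4.7) and Lemma 3.1,

$$\operatorname{cond}(\mathcal B^0\mathcal A)\lesssim1+\rho^{1/2}k^{-1/2}.$$

For small $h$ and $k$, the fractional term therefore makes the condition number worse, by a factor $\gtrsim\rho^{-1/2}$.

**Example 5.5 (Hölder normals).** Let $h=0$ and $\mathbf n\in C^{0,\sigma}(\Gamma)$. Then $w_\ell\lesssim\int_\Gamma(|x-y|+\ell)^{2\sigma-d}\,dy$, and so

$$\operatorname{cond}(\mathcal{BA})\lesssim\begin{cases}1,&\sigma>1/2,\\L(\sqrt k),&\sigma=1/2,\\k^{\sigma-1/2},&0<\sigma<1/2.\end{cases}$$

The last two bounds are attained for $d=2$ by the graph over $[0,2]$ of a function $g$ with $g'(x)=\sum_{i\ge0}2^{-i\sigma}\cos(2^{i+1}\pi x)$. By orthogonality,

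$$\int_0^1|g'(x+t)-g'(x)|^2\,dx=2\sum_i4^{-i\sigma}\sin^2(2^i\pi t).$$

If $2^i\ell\le1$, then $\int_0^1\sin^2(2^i\pi t)(t+\ell)^{-2}\,dt\gtrsim2^i$. Differences of $\mathbf n$ are comparable to differences of the bounded function $g'$. Testing with $\phi=1$ thus gives

$$\nu_1\gtrsim[\mathbf n]_\ell^2\gtrsim\sum_{2^i\ell\le1}2^{i(1-2\sigma)},$$

which matches the upper bound as $k\to0$.

## 6. Conclusions and outlook

With the BJS coefficient $\mu\alpha/\sqrt k$, the Stokes contribution to the Darcy pressure block is governed by the operator $(I-\Delta_\Gamma)^{1/2}+W$. The potential $W$ vanishes on planar interfaces, where the preconditioner of [6] is recovered. Elsewhere, it accounts for all the small eigenvalues, and including it restores robustness.

The results concern the Trace formulation, continuous or with Taylor–Hood elements, and interfaces away from Dirichlet boundaries. They do not cover the nonconforming and finite volume schemes of [6]. Apart from Theorem 4.7, the main results require $\alpha$ to be bounded away from zero. We have estimated eigenvalues rather than iteration counts, and we report no numerical experiments. A few isolated small eigenvalues, as at the corners of a polygon, may cost MinRes only a few iterations. A scalable realization of the corrected pressure block remains open.

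## References

1. H. Antil, R. H. Nochetto, P. Sodré, *The Stokes problem with Navier slip boundary condition: minimal fractional Sobolev regularity of the domain*, arXiv:1512.07936.
2. M. Arioli, D. Loghin, *Discrete interpolation norms with applications*, SIAM J. Numer. Anal. 47 (2009).
3. J. Bergh, J. Löfström, *Interpolation Spaces*, Springer, 1976.
4. D. Boffi, F. Brezzi, M. Fortin, *Mixed Finite Element Methods and Applications*, Springer, 2013.
5. W. M. Boon, M. Hornkjøl, M. Kuchta, K.-A. Mardal, R. Ruiz-Baier, *Parameter-robust methods for the Biot–Stokes interfacial coupling without Lagrange multipliers*, J. Comput. Phys. 467 (2022), 111464.
6. W. M. Boon, T. Koch, M. Kuchta, K.-A. Mardal, *Robust monolithic solvers for the Stokes–Darcy problem with the Darcy equation in primal form*, SIAM J. Sci. Comput. 44 (2022), B1148–B1174; arXiv:2110.07486.
7. W. M. Boon, X. Hu, X. Wang, *Parameter-robust preconditioners for the Stokes–Darcy coupled problem without fractional operators*, arXiv:2501.06369.
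8. J. H. Bramble, J. E. Pasciak, A. H. Schatz, *The construction of preconditioners for elliptic problems by substructuring. I*, Math. Comp. 47 (1986).
9. D. Breit, S. Schwarzacher, *The Stokes problem with Navier boundary conditions in irregular domains*, arXiv:2502.06433.
10. A. Budiša, X. Hu, M. Kuchta, K.-A. Mardal, L. Zikatanov, *Rational approximation preconditioners for multiphysics problems*, arXiv:2209.11659.
11. M. Discacciati, A. Quarteroni, *Navier–Stokes/Darcy coupling: modeling, analysis, and numerical approximation*, Rev. Mat. Complut. 22 (2009).
12. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
13. E. Henríquez, M. Kuchta, J. J. Lee, S. Rhebergen, *Preconditioning of a hybridizable discontinuous Galerkin method for the coupled Stokes–Darcy system*, arXiv:2604.22641.
14. K. E. Holter, M. Kuchta, K.-A. Mardal, *Robust preconditioning for coupled Stokes–Darcy problems with the Darcy problem in primal form*, arXiv:2001.05529.
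15. T. Kashiwabara, I. Oikawa, G. Zhou, *Penalty method with P1/P1 finite element approximation for the Stokes equations under slip boundary condition*, arXiv:1505.06540.
16. M. Kuchta, *Domain decomposition solvers for operators with fractional interface perturbations*, arXiv:2211.15308.
17. K.-A. Mardal, R. Winther, *Preconditioning discretizations of systems of partial differential equations*, Numer. Linear Algebra Appl. 18 (2011), 1–40.
18. V. G. Maz'ya, T. O. Shaposhnikova, *Theory of Sobolev Multipliers*, Springer, 2009.
19. L. R. Scott, S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp. 54 (1990).
20. R. Verfürth, *Finite element approximation of incompressible Navier–Stokes equations with slip boundary condition*, Numer. Math. 50 (1987).
21. W. Zulehner, *Nonstandard norms and robust estimates for saddle point problems*, SIAM J. Matrix Anal. Appl. 32 (2011).

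## Appendix A. Proof of the smoothing estimate (3.3)

Let $\eta(x,y):=(1-|x-y|/r)_+$ and $\psi(x,y):=\eta(x,y)/\int_\Gamma\eta(x,\cdot)$. The denominator is $\simeq r^{d-1}$ by (A1). Hence $0\le\psi\lesssim r^{1-d}$ and $|\psi(x,y)-\psi(x',y)|\lesssim r^{-d}|x-x'|$. Define

$$f_r(x):=\int_\Gamma\psi(x,y)f(y)\,dy,\qquad\omega(x)^2:=r^{1-d}\int_{\Gamma\cap B_{2r}(x)}|f(y)-f(x)|^2\,dy.$$

Then $r^{-1}\|\omega\|^2\lesssim[f]_r^2$. Since $\psi(x,\cdot)$ has integral one, we may subtract $f(x)$ under the integral. Cauchy–Schwarz gives

$$|f_r(x)-f(x)|\lesssim\omega(x),\qquad|f_r(x)-f_r(x')|\lesssim\frac{|x-x'|}r\,\omega(x)\quad\text{if }|x-x'|\le r.$$

The first bound gives $r^{-1}\|f-f_r\|^2\lesssim[f]_r^2$. As $r\lesssim1$, it also gives $\|f_r\|^2\lesssim\|f\|^2+[f]_r^2$.

By the second bound and (3.1), the pairs with $|x-x'|\le r$ contribute $\lesssim r^{-1}\|\omega\|^2$ to $|f_r|_{1/2}^2$. The remaining pairs contribute at most a multiple of

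$$[f_r]_r^2\lesssim[f]_r^2+r^{-1}\|f-f_r\|^2\lesssim[f]_r^2.$$

This proves (3.3). ∎
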